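# Destructive Bribery in Structured Approval Elections Can Be Hard Even with Unit Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider destructive bribery under multiwinner approval voting, in elections that must have the candidate interval (CI) or the voter interval (VI) property, for a given order, both before and after the bribery. Kusek et al. classified nine of the sixteen variants of this problem, and we settle the other seven. Our main result is that bribery by moving approvals away from the despised candidate is NP-complete for VI elections even with unit prices, although its constructive counterpart is in P for arbitrary prices. For budget $B$, we solve this unit-price problem in time $2^{O(\sqrt B\log B)}\cdot\mathrm{poly}$, and we rule out time $2^{o(\sqrt B)}\cdot\mathrm{poly}$ under the Exponential Time Hypothesis. For CI elections, adding and deleting approvals are in P with unit prices, but NP-complete once any two distinct prices are allowed. Arbitrary swaps at unit prices are NP-complete in both domains.

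## 1 Introduction

We investigate how hard it is to push a candidate out of all winning committees of a structured approval election. We work in the model of Kusek et al. [2023], who combined the bribery operations of Faliszewski et al. [2017] with the *candidate interval* (CI) and *voter interval* (VI) domains of Elkind and Lackner [2015].

In this model, the $k$ most approved candidates form the committee. The briber pays for adding, deleting, or moving single approvals, and has to leave the election in its domain. The goal is either *constructive* (a preferred candidate $p$ should enter some winning committee) or *destructive* (a despised candidate $d$ should be in none). The cost of destructive bribery is a margin of victory, in the spirit of Xia [2012]: it measures how safe a winner's seat is.

**Example 1.** A laboratory runs several projects in parallel, each during consecutive months, and will renew the $k$ longest ones. Project $d$ may have to start late or finish early. Each month that it frees goes to another project, which must still run without a break. How many lost months can cost $d$ its renewal? With months as voters and projects as candidates, this is unit-price destructive bribery in a VI election, where approvals move away from $d$.

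Structure often makes bribery easier [Brandt et al., 2015]. It also limits the briber's options, so it can turn an easy problem into a hard one. Menon and Larson [2016] found such *complexity reversals* for weighted elections, and Kusek et al. found several for approval voting.

Kusek et al. concentrated on the constructive goal. They suggested that for CI elections the destructive goal is, unusually, the more difficult one. Their evidence consists of hardness proofs that combine empty or one-candidate ballots with prices that let a voter choose among distant candidates, a device that they themselves regard as unappealing. They obtained no destructive hardness result for unit prices and left seven destructive variants unclassified. Yang [2020], who studied destructive approval bribery in unrestricted elections, had also asked about restricted domains.

**Our Contribution.** We classify all seven variants (see Table 1). Five are NP-complete, and four of these are complexity reversals.

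1. Swapping approvals away from $d$ is NP-complete for VI elections with unit prices. The same problem is in P for unrestricted and for CI elections, and swapping approvals to $p$ in VI elections is in P even with arbitrary prices [Kusek et al., 2023, Theorems 9, 11, and 6]. Thus the destructive goal can be the harder one without any help from prices.
2. Under the Exponential Time Hypothesis (ETH), the best exponent in the running time for this problem is $\sqrt B$, up to a logarithmic factor, where $B$ is the budget.
3. Adding and deleting approvals in CI elections are in P with unit prices. Both become NP-complete for every fixed pair of distinct prices, even if all ballots are nonempty.
4. Arbitrary swaps with unit prices are NP-complete in both domains. For CI elections they are also hard to approximate and W[1]-hard with respect to the committee size.

| | Unrestricted (unit) | Unrestricted (any) | CI (unit) | CI (any) | VI (unit) | VI (any) |
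|---|---|---|---|---|---|---|
| AddApprovals | P | P | **P** [Thm. 1] | NP-com. | P | P |
| DelApprovals | P | P | **P** [Thm. 3] | **NP-com.** [Thm. 4] | P | P |
| SwapAwayFromD | P | NP-com. | P | NP-com. | **NP-com.** [Thm. 5] | **NP-com.** [Thm. 5] |
| SwapApprovals | P | NP-com. | **NP-com.** [Thm. 8] | NP-com. | **NP-com.** [Thm. 7] | NP-com. |

*Table 1: Destructive bribery, by domain and type of prices. Bold entries are new. The others are Theorems 9–11 of Kusek et al. [2023], which include results of Yang [2020]. Our Theorem 2 strengthens the entry for priced additions in CI elections.*

**Two Dimensions on a Line.** Square-root exponents are typical of planar problems [Marx, 2013]. They appear here because all candidates must reach the same score $w$ to overtake $d$. A candidate's choices therefore couple voters at distance $w$, and the line of voters behaves like a grid of width $w$.

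The closest technique that we know is due to Zhou et al. [2026], who lay out a grid along a line to prove NP-completeness of Partial Interval Multicover. That problem can be encoded as destructive bribery by adding approvals to nonempty CI ballots, using zero, unit, and prohibitive prices. Our Theorem 2 has a different proof and needs only two prices, whose ratio may be arbitrarily close to one. The boards in Section 5.1 are inspired by visibility representations of planar graphs [Tamassia and Tollis, 1986].

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $[x,y]=\{x,\dots,y\}$.

**Approval Elections.** An election has $m$ candidates and $n$ voters. Each voter's *ballot* is a set of approved candidates. The *support* of a candidate is the set of voters approving it, and its *score* is the size of its support. The winning committees are the size-$k$ sets with the highest total score. A candidate *beats* $d$ if its score is strictly higher than that of $d$. Hence $d$ is in no winning committee exactly if at least $k$ candidates beat $d$.

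**Structured Elections.** An election is CI for an order of the candidates, called the *axis*, if every ballot is an interval. It is VI for an order of the voters if every support is an interval. Intervals may be empty.

**Bribery Problems.** In *destructive Op-CI-Bribery* we are given a CI election with its axis, a committee size $k$, a candidate $d$, and a budget $B$. A sequence of operations of type Op is a *successful bribery* if the final election is CI for the same axis and at least $k$ candidates beat $d$ in it. We ask whether some successful bribery costs at most $B$. The VI problems are analogous. Each operation changes one ballot:

1. AddApprovals inserts a candidate.
2. DelApprovals removes a candidate.
3. SwapApprovals replaces an approved candidate by an unapproved one.
4. SwapAwayFromD replaces $d$ by an unapproved candidate.

The price of an operation is a nonnegative integer that may depend on the voter and on the candidates involved. With *unit prices*, every operation costs one. All the problems in our theorems are in NP, with the final election as a certificate.

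**Computational Problems.** We use the NP-completeness of 3-SAT, Vertex Cover, and Independent Set, the last one also on cubic graphs [Garey and Johnson, 1979]. Under ETH, 3-SAT with $N$ variables and clauses in total has no $2^{o(N)}$-time algorithm [Impagliazzo et al., 2001]. Finding an independent set of size $h$ in an $N$-vertex graph is W[1]-hard with respect to $h$ [Downey and Fellows, 1995]. Under ETH, it has no $f(h)N^{o(h)}$-time algorithm for any computable $f$ [Chen et al., 2006].

## 3 Adding Approvals

With unit prices, it does not matter which left endpoint of a ballot is paired with which right endpoint. It suffices to count endpoints, and this can be done in one pass along the axis.

**Theorem 1.** *Destructive AddApprovals-CI-Bribery with unit prices is in P.*

*Proof.* Number the candidates $1,\dots,m$ along the axis. Suppose that $n_1$ input ballots are nonempty and $n_0$ are empty. Given a bribery, let $P(x)$ be the number of originally nonempty ballots that now start at or before $x$, and let $Q(x)$ be the number of them that now end before $x$. Let $Z(x)$ be the number of originally empty ballots that now contain $x$, with $Z(0)=0$. The final score of $x$ is $P(x)-Q(x)+Z(x)$. If $P_0$ and $Q_0$ are the functions of the input election, then:

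1. $P,Q\colon[m]\to[0,n_1]$ are nondecreasing, $P\ge P_0$, and $Q\le Q_0$;
2. $Z\ge0$ and $\sum_x\max\{Z(x)-Z(x-1),0\}\le n_0$.

Conversely, all integer functions satisfying these conditions come from a bribery. Move the $i$-th smallest left endpoint to $\min\{x:P(x)\ge i\}$, and the $i$-th smallest right endpoint to $\max\{x:Q(x)<i\}$. By the first condition, this only extends ballots, and it realizes $P$ and $Q$. Then give the maximal intervals of the sets $\{x:Z(x)\ge t\}$, for $t\ge1$, to distinct voters with empty ballots. The number of these intervals is the sum in the second condition.

The cost of a bribery is the increase in the total score. We try each final score $s$ of $d$ and minimize the total score by dynamic programming over $x=1,\dots,m$. A state stores $P(x)$, $Q(x)$, $Z(x)$, the partial sum from the second condition, and the number of candidates so far with score above $s$. We require score $s$ at position $d$, and at least $k$ higher scores at the end. There are polynomially many states. ∎

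A second price lets us tell the voters apart. In the next proof, small price differences accumulate over long blocks of candidates and determine where a ballot can afford to end.

**Theorem 2.** *For all fixed integers $0\le a<b$, destructive AddApprovals-CI-Bribery is NP-complete, even if all prices are in $\{a,b\}$ and all ballots are nonempty.*

*Proof.* We reduce from Vertex Cover. Let the graph have vertex set $[N]$ and $L\ge1$ edges, and let $h\in[N]$ be the cover size. Put $\sigma=bL(h-1)$ and $T=\sigma+1$. The axis is
$$d\;\;X_1\,Y_1\,z_1\;\;X_2\,Y_2\,z_2\;\cdots\;X_N\,Y_N\,z_N\;\;r.$$
Each block $X_i$ has $2T-1$ candidates, and we call its middle one $x_i$. Each block $Y_i$ has $T$ candidates. The *reference price* $\pi(c)$ is $a$ if $c$ lies in some $X_i$, and $b$ otherwise. There are three kinds of voters:

1. For each edge $\{i,j\}$, an *edge voter* approves only $d$. This voter charges $a$ on $Y_i\cup Y_j$, charges $b$ on the first $T$ candidates of each of $X_1$, $X_{i+1}$, and $X_{j+1}$ (ignoring $X_{N+1}$), and charges reference prices elsewhere.
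2. There are $L+T$ *right voters*, who approve only $r$ and charge reference prices.
3. The *costly voters* charge $b$ everywhere. Of these, $T-1$ approve only $d$ and, for each $i$, another $T$ approve $X_i\cup Y_i$.

Candidate $d$ has score $L+T-1$. The *deficit* $\delta(c)$ of $c\ne d$ is $L+T$ minus its score. It is $0$ for $r$, $L$ within the blocks, and $L+T$ for each $z_i$. We set
$$k=m-1-h,\qquad B=\sum_{c\ne d}\pi(c)\delta(c)-hb(L+T)+\sigma .$$

A voter's *excess* is the amount paid to this voter minus the reference prices of the approvals added to the ballot. It is zero for right voters and nonnegative for costly ones.

Consider the voter for edge $\{i,j\}$, $i<j$, as the ballot grows to the right. The excess rises from $0$ to $(b-a)T$, which it reaches at $x_1$. It falls to $0$ along $Y_i$, rises back by $x_{i+1}$, falls to $0$ along $Y_j$ and, if $j<N$, rises back by $x_{j+1}$. Elsewhere it is constant. So it is never negative, and it is zero if the ballot ends just before $z_i$ or $z_j$. It is at least $T$ if the ballot contains $x_\ell$ but not $z_\ell$ for some $\ell\notin\{i,j\}$.

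Suppose that $S$ is a vertex cover of size $h$. For each edge, choose an endpoint $i\in S$. Extend its edge voter to end just before $z_i$, and extend a fresh right voter to start just after $z_i$. Together they add one approval to each candidate except $d$, $r$, and $z_i$. Next, for each $i\notin S$, extend the $T$ ballots $X_i\cup Y_i$ to $z_i$.

Now every candidate other than $d$ and the $z_i$ with $i\in S$ has score exactly $L+T$. These $h$ candidates $z_i$ received $hL-L$ approvals in total, at reference price $\sigma$. All excesses are zero, so the bribery is successful and costs $B$.

Conversely, take a successful bribery of cost at most $B$. Let $U$ be the set of candidates $c\ne d$ that do not beat $d$, so $|U|\le h$. Let $A(c)$ be the number of approvals added to $c$, and let $\Xi\ge0$ be the total excess. Each $c\notin U\cup\{d\}$ has $A(c)\ge\delta(c)$. Comparing the cost with $B$ gives
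$$\sum_{c\in U}\pi(c)A(c)+\Xi+\Big(hb(L+T)-\sum_{c\in U}\pi(c)\delta(c)\Big)\le\sigma .$$
Unless $U$ consists of exactly $h$ of the candidates $z_i$, the term in parentheses is at least $bT>\sigma$. Hence $U$ has this form, $\sum_{c\in U}A(c)\le L(h-1)$, and every voter's excess is below $T$.

Fix $z_i\in U$. At least $L$ voters add $x_i$. None of them is costly, because such a voter would add at least $T$ members of $X_i$ and have excess at least $T$. A right voter who adds $x_i$ also adds $z_i$. So $A(z_i)\ge L-t_i$, where $t_i$ counts the edge voters who add $x_i$ but not $z_i$. By the bound on the excess, the edges of these voters are incident to $i$.

Summing over $U$ gives $\sum_{z_i\in U}t_i\ge L$. Each edge voter is counted in at most one $t_i$, so all of them are counted, and $\{i:z_i\in U\}$ is a vertex cover. ∎

## 4 Deleting Approvals

A CI ballot that loses $d$ must also lose everything on at least one side of $d$. A *left cut* deletes $d$ and all approvals to its left from a ballot containing $d$. A *right cut* is symmetric.

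Given a successful bribery, we may keep one cut for each voter who loses $d$ and undo all other deletions. This preserves the CI property and the score of $d$, lowers no other score, and does not increase the cost. Throughout this section we therefore consider only briberies that consist of cuts, at most one per voter.

With unit prices, a shorter cut is both cheaper and less harmful to the rivals of $d$. This leaves few possibilities for the set of candidates that beat $d$.

**Theorem 3.** *Destructive DelApprovals-CI-Bribery with unit prices is in P.*

*Proof.* Let $V_d$ be the support of $d$. For $v\in V_d$, let $\alpha(v)$ and $\beta(v)$ be the numbers of candidates that $v$ approves to the left and to the right of $d$. A bribery partitions $V_d$ into the sets $V_L$, $V_R$, and $V_U$ of voters with a left cut, a right cut, and no cut. It *fits* a tuple $(s,\lambda,\rho,\lambda',\rho')\in[0,n]\times[0,m]^4$ if:

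1. $|V_U|=s$, and $\alpha\ge\lambda$ and $\beta\ge\rho$ on $V_U$;
2. $\alpha\le\lambda$ on $V_L$, and $\beta\le\rho$ on $V_R$;
3. $\max_{V_R}\alpha=\lambda'$ and $\max_{V_L}\beta=\rho'$, where an empty maximum is $0$.

Consider a cheapest successful bribery. If $\alpha(u)<\alpha(v)$ for some $u\in V_U$ and $v\in V_L$, then cutting $u$ on the left instead of $v$ would be cheaper and still successful. The same holds on the right. Hence the bribery fits a tuple with $\lambda=\min_{V_U}\alpha$ and $\rho=\min_{V_U}\beta$, where an empty minimum is $m$.

Next, the tuple determines who beats $d$. Let $c$ be the $j$-th candidate to the left of $d$. If $j>\lambda$, then $c$ loses no approvals, so it beats $d$ exactly if its original score exceeds $s$. If $j\le\lambda$, then all $s$ voters in $V_U$ approve $c$, so it beats $d$ exactly if some further voter still approves it. This happens exactly if a voter outside $V_d$ approves $c$ or $j\le\lambda'$. The right side is symmetric.

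For each tuple, we find a cheapest fitting bribery by dynamic programming over the voters, storing the current size of $V_U$ and the two maxima. We accept if one of these briberies is successful and costs at most $B$. ∎

With two prices we can make longer cuts cheaper. The budget then calls for many long cuts, while the scores allow only few, and together they enforce equalities.

**Theorem 4.** *For all fixed integers $0\le a<b$, destructive DelApprovals-CI-Bribery is NP-complete, even if all prices are in $\{a,b\}$ and all ballots are nonempty.*

*Proof.* We reduce from Independent Set on cubic graphs. Let the vertex set be $[N]$, let the edges be $e_1,\dots,e_L$, where $L=3N/2$, and let $h\in[N]$ be the desired size. Put $g=b-a$, $Q=2aN^2+2N$, and $\kappa=6NQ$. The axis is
$$S_N\,H_N\,\cdots\,S_1\,H_1\;\;K_\ell\;\;d\;\;K_r\;\;G_1\cdots G_L\;\;A,$$
where the blocks have sizes $|S_i|=g$, $|H_i|=|G_j|=|A|=gN$, and $|K_\ell|=|K_r|=\kappa$. Let $\bar\lambda_i=3(N-i+1)$ for $i\in[N+1]$, and let $\bar\rho_j=L-j+1$ for $j\in[L]$. We create these voters:

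1. For each vertex $i$ and incident edge $e_j$, a *main voter* approves all blocks from $S_i$ to $G_j$, and its *twin* approves all blocks from $H_i$ to $K_r$. Both approve $d$. These $6N$ voters are *flexible*, and the six for vertex $i$ form *group* $i$.
2. There are $6N$ *rigid voters*, who approve $K_\ell\cup\{d\}\cup K_r$.
3. Voters with one-candidate ballots raise the score of each candidate in $H_i$, $S_i$, $G_j$, and $A$ to, respectively,
$$6N+1+\bar\lambda_i,\qquad 6N+1+\bar\lambda_{i+1},\qquad 6N+1+\bar\rho_j,\qquad 6N+1.$$

Voters of the last two kinds charge $b$ for every deletion. Let $D=a(\kappa+1)+gQ$. We price the flexible voters so that a left cut in group $i$ costs $D-gi$, a right cut of a main voter for $e_j$ costs $D-gj$, and a right cut of a twin costs $D$.

To see that this is possible, consider a cut with intended cost $D-gq$, where $0\le q\le2N$. It deletes $d$, one of $K_\ell$ and $K_r$, and $gt$ further candidates, for an integer $0\le t\le2N^2$. We charge $b$ for exactly $Q-q-at\in[0,\kappa]$ members of the deleted block $K_\ell$ or $K_r$, and $a$ for everything else in the cut. The two cuts of a voter share only $d$, so these choices are compatible. Finally, we set
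$$k=m-1-g(N-h),\qquad B=6ND-g\Big(\sum_{i=1}^N\bar\lambda_i+\sum_{j=1}^L\bar\rho_j\Big).$$

We first analyze briberies that cut exactly the flexible voters, and so reduce the score of $d$ from $12N$ to $6N$. Let $\lambda_i$ count the left cuts in groups $i,\dots,N$, with $\lambda_{N+1}=0$. Let $\rho_j$ count the right cuts among the main voters for $e_j,\dots,e_L$. Let $t_i$ count the left cuts among the main voters of group $i$. The cost is
$$6ND-g\Big(\sum_{i=1}^N\lambda_i+\sum_{j=1}^L\rho_j\Big).\tag{1}$$
The members of $H_i$, $G_j$, and $S_i$ beat $d$ exactly if, respectively,
$$\lambda_i\le\bar\lambda_i,\qquad\rho_j\le\bar\rho_j,\qquad\lambda_{i+1}+t_i\le\bar\lambda_{i+1}.\tag{2}$$

Suppose that $I$ is an independent set of size $h$. For each edge, choose one endpoint, taking the one in $I$ if there is one. Cut the corresponding main voter on the right and the edge's other main voter on the left. Cut each twin on the side opposite to its main voter. Then $\lambda_i=\bar\lambda_i$ and $\rho_j=\bar\rho_j$ for all $i$ and $j$, and $t_i=0$ for $i\in I$. So the cost is $B$. The members of $K_\ell\cup K_r$ have score $9N$ and those of $A$ have score $6N+1$. By (2), only the blocks $S_i$ with $i\notin I$ can fail to beat $d$, so the bribery is successful.

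Conversely, take a successful bribery of cost at most $B$. Fewer than $gN$ candidates other than $d$ fail to beat $d$. Thus each of the blocks $A$, $H_i$, and $G_j$ contains a candidate who beats $d$. Block $A$ shows that there are at least $6N$ cuts. Every cut costs at least $a(\kappa+1)$, so if one of them concerned a rigid voter, the total would be at least $6Na(\kappa+1)+g(\kappa+1)>6ND\ge B$. Hence exactly the flexible voters are cut.

By (2), we have $\lambda_i\le\bar\lambda_i$ and $\rho_j\le\bar\rho_j$ for all $i$ and $j$. By (1) and the budget, all of these are equalities. So each edge has exactly one main voter with a right cut, and the members of $S_i$ beat $d$ exactly if all three main voters of group $i$ have right cuts. At least $h$ vertices $i$ have this property, and no two of them are adjacent. ∎

A single price can be scaled to one, or amounts to an unlimited budget if it is zero. Theorems 1–4 therefore give a dichotomy for every fixed set of allowed prices: both problems are in P if the set has one element, and NP-complete if it has more.

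## 5 Swapping Approvals

For swaps, we obtain hardness already with unit prices. We begin with the VI domain.

### 5.1 Approval Swaps Away from the Despised Candidate

Our reduction passes through a packing problem in the plane. A *board* is a grid with $R$ rows and $W$ columns, together with a family of pairwise disjoint *bars* $\{y\}\times[\ell,r]$ and a family of pairwise disjoint *posts* $[y_1,y_2]\times\{x\}$, all nonempty. A *packing* is a set of bars such that no post meets two of them. We first encode formulas in boards, using the familiar layout of clauses as rows and variables as columns.

**Lemma 1.** *Given a 3-CNF formula with $N$ variables and clauses in total, one can compute in polynomial time a board with $R,W=O(N)$ and a positive integer $h$, at most the number of bars, such that the formula is satisfiable exactly if there is a packing of size $h$.*

*Proof.* For each variable $u$, replace the literal $\neg u$ by a new variable $u'$ and add the clause $\neg u\vee\neg u'$. This preserves satisfiability. Now each clause is *positive* (has no negated literals) or *negative* (has only negated literals). Number the clauses $1,\dots,\mu$, with the positive ones first. Add two unused variables and number the variables $u_1,\dots,u_\nu$ so that $u_1$ and $u_\nu$ are these two.

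Let $R=4\mu$, $W=3\nu+1$, and $h=\mu\nu$. Each *cell* $(i,j)\in[\mu]\times[\nu]$ gets four bars:

| bar | row | columns |
|---|---|---|
| upper left | $4i-3$ | $[3j-2,3j]$ |
| upper right | $4i-2$ | $[3j-1,3j+1]$ |
| lower left | $4i-1$ | $[3j-2,3j]$ |
| lower right | $4i$ | $[3j-1,3j+1]$ |

We remove the left bars for $j=1$ and the right bars for $j=\nu$. If $u_j$ occurs in clause $i$, we shorten one left bar of cell $(i,j)$ to columns $[3j-1,3j]$. This *short* bar is the lower one for a positive clause and the upper one for a negative clause. The posts are:

1. $[4i-3,4i]\times\{3j-1\}$, which meets exactly the bars of cell $(i,j)$;
2. $[4i-1,4i+2]\times\{3j\}$ for $i<\mu$, which meets exactly the lower bars of $(i,j)$ and the upper bars of $(i+1,j)$;
3. $[4i-3,4i]\times\{3j+1\}$ for $j<\nu$, which meets exactly the right bars of $(i,j)$ and the non-short left bars of $(i,j+1)$.

The bars are pairwise disjoint, and so are the posts. A packing of size $h$ is thus a choice of one bar per cell such that:

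- (V) a lower bar in $(i,j)$ is never followed by an upper bar in $(i+1,j)$;
- (H) a right bar in $(i,j)$ is never followed by a non-short left bar in $(i,j+1)$.

Given a satisfying assignment, use lower bars for true variables and upper bars for false ones, so (V) holds. For each clause $i$, pick a variable $u_{j^*}$ that satisfies it. Use right bars for $j<j^*$ and left bars for $j\ge j^*$. These bars exist because $1<j^*<\nu$. The bar in $(i,j^*)$ is short, so (H) holds.

Conversely, take a packing of size $h$. For each $i$, it has a right bar in $(i,1)$ and a left bar in $(i,\nu)$. By (H), it has a short bar in some cell $(i,j)$. Let $u_j$ be true exactly if the packing has a lower bar in $(i,j)$ for some positive clause $i$. The short bar of a positive clause is lower, so that clause is satisfied. The short bar of a negative clause $i$, say in $(i,j)$, is upper. By (V), the bars in all cells $(i',j)$ with $i'<i$ are upper too. So $u_j$ is false and the clause is satisfied. ∎

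The next lemma folds the line of voters onto a board. Its second part allows arbitrary swaps, which we use in Section 5.2.

**Lemma 2.** *Given a board and a positive integer $h$, at most the number of bars, one can compute in time polynomial in $RW$ a VI election with $n,m=O(RW)$, a candidate $d$, a committee size $k$, and a budget $B=O(RW)$ such that:*

1. *if there is a packing of size $h$, then some successful bribery consists of $B$ swaps away from $d$;*
2. *if some successful bribery consists of at most $B$ arbitrary swaps, then there is a packing of size $h$.*

*Proof.* Let $w=W+1$ and $B=2Rw$. The voters are $1,\dots,B+w$, in this order. For $y\in[2R]$ and $x\in[w]$, we write $\langle y,x\rangle$ for voter $(y-1)w+x$. This arranges the first $B$ voters in $2R$ rows of length $w$.

For $y\in[2R-1]$ and $1\le\ell\le r\le W$, a candidate has *shape* $(y,\ell,r)$ if its support consists of the voters strictly between $\langle y,r\rangle$ and $\langle y+1,\ell\rangle$. Its score is $w-(r-\ell+1)\ge1$. We need two facts about such a candidate.

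- (F1) Adding the voters $\langle y,\ell\rangle,\dots,\langle y,r\rangle$ extends its support to an interval of size $w$. So does adding $\langle y+1,\ell\rangle,\dots,\langle y+1,r\rangle$ instead.
- (F2) If its support is extended to an interval of size at least $w$, then for every $x\in[\ell,r]$ it gains $\langle y,x\rangle$ or $\langle y+1,x\rangle$.

The first fact is immediate. For the second, the original support is nonempty and lies strictly between $\langle y,x\rangle$ and $\langle y+1,x\rangle$, where there are only $w-1$ voters.

The candidates are as follows:

1. Candidate $d$ has support $[1,B+w-1]$.
2. For each $i\in[B]$, two *anchors* have support $[i+1,i+w]$.
3. Each bar $\{y\}\times[\ell,r]$ has a *bar candidate* of shape $(2y-1,\ell,r)$.
4. Each post $[y_1,y_2]\times\{x\}$ has a *link* of shape $(y,x,x)$ for every $y\in[2y_1-1,2y_2-1]$.

We say that this post *owns* the voters $\langle y,x\rangle$ with $y\in[2y_1-1,2y_2]$. It owns one more voter than it has links, and different posts own disjoint sets. Let $\Lambda\le2RW$ be the total number of links, and let $k=2B+\Lambda+h$.

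Suppose that there is a packing of size $h$. Each of the voters $1,\dots,B$ will move an approval away from $d$. First, for each bar $\{y\}\times[\ell,r]$ of the packing, the voters $\langle2y-1,\ell\rangle,\dots,\langle2y-1,r\rangle$ move theirs to its bar candidate. No voter is used twice, because the bars are disjoint.

Next, consider a post in column $x$. It meets at most one bar of the packing, so at most one of its voters has been used. Let $\langle y^*,x\rangle$ be that voter, or any of its voters if none was used. The link of shape $(y,x,x)$ receives the approval of $\langle y,x\rangle$ if $y<y^*$, and that of $\langle y+1,x\rangle$ otherwise.

Finally, each unused voter $i\le B$ moves the approval to an anchor with support $[i+1,i+w]$. By (F1), the resulting election is VI. Candidate $d$ has score $w-1$, while all anchors, all links, and $h$ bar candidates have score at least $w$. This proves the first part.

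Now take a successful bribery with at most $B$ arbitrary swaps. Suppose that $d$ ends with score at least $w$. Then an anchor beats $d$ only if it gains an approval, so at most $B+\Lambda+RW<k$ candidates beat $d$, a contradiction. Hence $d$ loses $B$ approvals and ends with score $w-1$. It follows that every swap is away from $d$, no voter is bribed twice, and no other candidate loses an approval.

Let $X$ be the set of bars whose candidates beat $d$. For a post $P$, let $t_P$ be the number of bars in $X$ that it meets. By (F2), each of these $t_P$ bar candidates gains a voter owned by $P$. So does each link of $P$ that beats $d$. These voters are distinct, so at least $\max\{t_P-1,0\}$ links of $P$ fail to beat $d$. At least $\Lambda+h$ links and bar candidates beat $d$, and therefore
$$|X|-\sum_P\max\{t_P-1,0\}\ge h.$$
Go through the posts and, for each, discard all but one of the remaining bars of $X$ that it meets, if any. What is left is a packing with at least $h$ bars. ∎

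**Theorem 5.** *Destructive SwapAwayFromD-VI-Bribery is NP-complete, even with unit prices. Under ETH, the unit-price problem has no algorithm with running time $2^{o(\sqrt B)}(n+m)^{O(1)}$.*

*Proof.* Lemmas 1 and 2 turn a 3-CNF formula with $N$ variables and clauses in total into an equivalent unit-price instance with $n,m,B=O(N^2)$. The stated running time would decide 3-SAT in time $2^{o(N)}$. ∎

The square root cannot be replaced by a larger power, because every unit-price instance can be folded in the same way.

**Theorem 6.** *Destructive SwapAwayFromD-VI-Bribery with unit prices can be solved in time $2^{O(\sqrt B\log B)}(n+m)^{O(1)}$.*

*Proof.* Number the voters $1,\dots,n$ in the given order, and let $I_c$ be the original support of $c$. We try each final support $J\subseteq I_d$ of $d$, possibly empty, for which $F=I_d\setminus J$ has size $f\le B$. The case $f=0$ is checked directly, so let $f\ge1$ and $w=|J|+1$. A bribery labels each $v\in F$ with the candidate who receives its approval. We maximize the number of candidates $c\ne d$ whose final support $I'_c$ has size at least $w$.

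*Few labels.* The *type* of a candidate $c\ne d$ with $I_c=[\ell,r]\ne\emptyset$ consists of the voters $\ell-1$ and $r+1$, each replaced by a blank if it is not in $F$, and of the number $w-|I_c|$, truncated to the range $[0,f+1]$. Candidates of the same type can receive the same subsets of $F$, and the same subsets make them beat $d$. At most $f$ candidates receive anything, so it suffices to allow at most $f$ candidates of each type as labels. The others remain in the election unchanged.

Suppose that $z$ candidates other than $d$ have empty support. They are interchangeable. We replace them by one *phantom* for each nonempty interval $P\subseteq F$. This phantom must receive either exactly $P$ or nothing, and at most $z$ phantoms may be used. Altogether there are $O(f^4)$ labels.

*Local conditions.* If $v$ has label $c$, where $I_c=[\ell,r]$, then we require $v\notin I_c$. If $v<\ell-1$, then $v+1$ must be in $F$ and have label $c$. If $v>r+1$, the same must hold for $v-1$. The phantom for $P$ may label only voters in $P$, and of any two consecutive voters in $P$ it labels both or neither. We count it as used when it labels $\min P$. These conditions and the bound $z$ describe exactly the valid labelings.

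For a valid labeling, counting each support at its first voter shows that the objective equals
$$\sum_{u=1}^n\big|\{c\ne d:\ u-1\notin I'_c,\ u\in I'_c,\ u+w-1\in I'_c\}\big|.$$
The term for $u$ depends only on the labels of those of $u-1$, $u$, and $u+w-1$ that lie in $F$. Thus two voters appear in a common condition or term only if their distance is $1$, $w-1$, or $w$.

*A good order.* We list $F$ so that any two such voters are at most $3(\sqrt f+2)$ places apart. If $w\le\sqrt f$, the natural order works. Otherwise, each residue class modulo $w$ contains at most $\sqrt f+2$ voters of $F$, because $F$ is a union of at most two intervals. Interacting voters lie in equal or cyclically adjacent classes. We list the classes in the order $0,1,w-1,2,w-2,\dots$, in which cyclically adjacent classes are at most two places apart.

We now run dynamic programming along this list. A state stores the number of phantoms used and the labels of the last $\lceil3(\sqrt f+2)\rceil$ voters. Each condition is checked, and each term is added, when its last voter is labeled. Terms without voters in $F$ are constants. There are $2^{O(\sqrt f\log(f+1))}$ states. We accept if the optimum is at least $k$ for some $J$. ∎

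### 5.2 Arbitrary Swaps

For VI elections, the anchors in Lemma 2 already force every swap to move an approval away from $d$.

**Theorem 7.** *Destructive SwapApprovals-VI-Bribery with unit prices is NP-complete.*

*Proof.* Swaps away from $d$ are a special case of arbitrary swaps, and the second part of Lemma 2 covers arbitrary swaps. So Lemmas 1 and 2 reduce 3-SAT to this problem as well. ∎

For CI elections we need another approach, since unit-price swaps away from $d$ are easy there. We borrow the edge voters and filler blocks from the constructive reduction of Kusek et al. [2023, Theorem 7]. To these we add pairs of ballots that rest against the two ends of the axis, which make it expensive to lower the score of $d$.

**Theorem 8.** *Destructive SwapApprovals-CI-Bribery with unit prices is NP-complete. Moreover:*

1. *it is W[1]-hard with respect to $k$ and, under ETH, has no $f(k)(n+m)^{o(k)}$-time algorithm for any computable $f$;*
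2. *for each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with a successful bribery of cost at most $B$ from those with none of cost at most $(n+m)^{1-\varepsilon}B$.*

*Proof.* We reduce from Independent Set. Let the graph have vertex set $[N]$ and $L\ge1$ edges, let $\Delta_i$ be the degree of vertex $i$, and let $h\in[N]$ be the desired size. We set $k=h$ and $B=L$. For an integer $M>L$, the axis is
$$F_0\;c_1\;F_1\;c_2\;\cdots\;c_N\;F_N\;d\;F_{N+1},$$
where each $F_i$ is a block of $M$ *fillers*.

For each edge $\{i,j\}$, an *edge voter* approves the candidates strictly between $c_i$ and $c_j$. Let $t_i$ be the number of edge voters who approve $c_i$, and note that $t_i+\Delta_i\le L$. A *pair at* candidate $c$ consists of two voters: one approves the prefix of the axis that ends at $c$, and the other approves the suffix that starts at $c$. We add $M+L$ pairs at $d$ and $M+L+1-t_i-\Delta_i$ pairs at each $c_i$.

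Let $H$ be the total number of pairs. Then $d$ has score $s=H+M+L$, each $c_i$ has score $s+1-\Delta_i$, and each filler has score at most $s-M$.

Suppose that $I$ is an independent set of size $h$. For each $i\in I$, shift the ballots of the incident edge voters by one position, so that they include $c_i$. Each shift is a single swap that takes an approval from a filler, and no voter is shifted twice. So the cost is at most $L$, and every $c_i$ with $i\in I$ beats $d$.

Conversely, take a successful bribery of cost below $M$. Every ballot has at least $M$ candidates, so each is shifted by fewer than $M$ positions. A prefix can move only to the right, and its left end stays in $F_0$. A suffix can move only to the left, and its right end stays in $F_{N+1}$. Thus $d$ loses no approvals. Each filler gains fewer than $M$ approvals, so no filler beats $d$.

A candidate $c_i$ that beats $d$ must gain at least $\Delta_i$ approvals. Apart from the ballots of its $\Delta_i$ incident edge voters, every ballot without $c_i$ is separated from it by a whole block of fillers. So all these edge voters end up approving $c_i$. An edge ballot is too short to contain both endpoints of its edge. Hence the candidates who beat $d$ form an independent set of size at least $h$.

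Taking $M=L+1$ proves NP-hardness and, since $k=h$, the first item. For the second, we have $n+m\le14NM$. Taking $M=(15NL)^{\lceil1/\varepsilon\rceil}$ gives $(n+m)^{1-\varepsilon}B\le14NL\,M^{1-\varepsilon}<M$. ∎

The exponent in the first item is optimal up to a constant factor. We can guess $k$ candidates who are to beat $d$ and process the voters by dynamic programming, trying all new ballots for each voter and storing the scores of these candidates and of $d$. This takes time $(n+m)^{O(k)}$.

## 6 Summary

We have completed the classification of destructive bribery under multiwinner approval voting for CI and VI elections with a given order. Three of the four swap variants are NP-complete with unit prices, although all four are in P once the domain restriction is dropped. For adding and deleting approvals in CI elections, hardness begins with the second distinct price.

Two questions remain about unit-price swaps in VI elections. We do not know whether the logarithmic gap between Theorems 5 and 6 can be closed, or whether arbitrary swaps also admit an algorithm that is subexponential in the budget.

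## References

F. Brandt, M. Brill, E. Hemaspaandra, and L. Hemaspaandra. Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. *Journal of Artificial Intelligence Research*, 53, 2015.

J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8), 2006.

R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

E. Elkind and M. Lackner. Structure in dichotomous preferences. In *Proceedings of IJCAI*, 2015.

P. Faliszewski, P. Skowron, and N. Talmon. Bribery as a measure of candidate success: Complexity results for approval-based multiwinner rules. In *Proceedings of AAMAS*, 2017. arXiv:2104.09130.

M. Garey and D. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

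R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

B. Kusek, R. Bredereck, P. Faliszewski, A. Kaczmarczyk, and D. Knop. Bribery can get harder in structured multiwinner approval election. In *Proceedings of AAMAS*, 2023. Theorem numbers refer to the full version, arXiv:2209.00368.

D. Marx. The square root phenomenon in planar graphs. In *Proceedings of ICALP*, 2013.

V. Menon and K. Larson. Reinstating combinatorial protections for manipulation and bribery in single-peaked and nearly single-peaked electorates. In *Proceedings of AAAI*, 2016.

R. Tamassia and I. Tollis. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1, 1986.

L. Xia. Computing the margin of victory for various voting rules. In *Proceedings of EC*, 2012.

Y. Yang. On the complexity of destructive bribery in approval-based multi-winner voting. In *Proceedings of AAMAS*, 2020. arXiv:2002.00836.

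M. Zhou, Y. Ran, L. Zhao, X. Tu, and Z. Zhang. Partial interval multicover is NP-complete even for unit intervals. arXiv:2610.41182, 2026.
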